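# Indefiniteness Raises the Attainable Order of Convergence for Large Symmetric Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a deterministic method, working in exact arithmetic with values of $F$ only, can solve $n$ equations $F(x)=0$ whose Jacobian is symmetric, nonsingular and $\nu$-Hölder continuous. Let $p$ be the smaller of the numbers of positive and negative eigenvalues of the Jacobian. Let $\tau_d>1$ solve $t^d(t-1)=\nu$, so that $\tau_n$ is the classical secant order. For large $n$ and $p\ge1$, the best order per evaluation is $\tau_{n-\Delta}$ with $\Delta=\Theta(\min\{p,n/\ln n\})$. If moreover $p=o(\sqrt{n/\ln n})$, then $p-o(1)\le\Delta\le p+1$. For definite Jacobians, $\Delta\le1$. The gain comes from a secant method whose steps are nearly null vectors of the Jacobian. The method is norm descent, and it converges globally when $F$ has a Lipschitz inverse.

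**Key words** symmetric equation, saddle point, secant method, global convergence, order of convergence

## 1 Introduction

Quasi-Newton methods obtain superlinear convergence from function values alone. This paper concerns the system

$$F(x)=0,\qquad x\in R^n, \tag{1.1}$$

where $F'(x)$ is symmetric and possibly indefinite. Li and Fukushima [1] solved (1.1) with a BFGS approximation of $F'(x)^2$, at the price of auxiliary evaluations of $F$. Gu, Li, Qi and Zhou [2] gave a norm descent version.

Wei, Yuan and Lian [3] tried to save one evaluation by using only the step $s$ and the residual difference $\delta$. Up to a small shift, they replace $F'(x)^2s$ by $(\delta^Ts/s^Ts)\delta$. This replacement is not valid in general: for $F'=\mathrm{diag}(1,-1)$ and $s=(1,1)^T$ it gives $0$ instead of $s$. We use no result of [3], but it suggests two questions. How few evaluations does a symmetric system need? And what should be done about the *null steps*, those with $\delta^Ts=0$, on which that update breaks down? We show that nearly null steps are the way to beat the classical order.

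Fix $\nu\in(0,1]$ and a nonsingular symmetric matrix $J_0$. Let $p$ be the smaller of its numbers of positive and negative eigenvalues. Let $\mathcal F(J_0,\varepsilon)$ be the set of $C^1$ maps with symmetric Jacobian such that, for all $x,y$,

$$\|F(0)\|\le\varepsilon,\qquad\|F'(x)-J_0\|\le\varepsilon,\qquad\|F'(x)-F'(y)\|\le\varepsilon\|x-y\|^\nu .$$

For small $\varepsilon$, each such map has exactly one root $x^*$.

A *method* is any deterministic rule that chooses points $x_1,x_2,\dots$ from the values of $F$ at the earlier points. Arithmetic is exact and memory is unlimited. The *order* of a convergent method is $\liminf_k(-\ln\|x_k-x^*\|)^{1/k}$, where $k$ counts every evaluation. Let $\tau^*$ be the supremum of the orders that a method can guarantee on $\mathcal F(J_0,\varepsilon)$ for some $\varepsilon>0$.

For real $d>0$ let $\tau_d>1$ be the root of

$$t^d(t-1)=\nu . \tag{1.2}$$

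It decreases with $d$. For $n\ge3$ we define the *saving* $\Delta$ by $\tau^*=\tau_{n-\Delta}$.

For $\nu=1$, the $(n+1)$-point secant method has order $\tau_n$ when its steps stay uniformly independent [4, 5]. The same order is known for certain quasi-Newton methods [6] and for an adjoint Broyden method [7]. Brent [8] compared the efficiencies of derivative-free methods, and the scalar problem was settled in [9]. Recent work treats doubly exponential convergence of BFGS from arbitrary starting points [10], and information bounds for nondegenerate indefinite problems [11]. We know of no published method that exceeds $\tau_n$ per evaluation under the present assumptions.

Our main result, Theorem 6.3, states that for large $n$

$$m-\frac{152\,m^2\ln n}{\nu n}\ \le\ \Delta\ \le\ \min\Big\{p+1,\ \frac{C_\nu\, n}{\ln n}\Big\}, \tag{1.3}$$

where $m$ is any integer with $1\le m\le\min\{p,\nu n/(152\ln n)\}$. Thus each eigenvalue of the minority sign removes about one dimension from the problem, until the saving saturates at the scale $n/\ln n$. For $p\ge2$ and large $n$, a saddle point can be found with an order that no method can guarantee for a minimizer.

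The mechanism is as follows. By symmetry, the least accurately known part of a secant model can only produce residuals orthogonal to the recent steps. If those residual directions are nearly null for $F'(x^*)^{-1}$, their Newton corrections lie almost inside the span of the recent steps, where the model is accurate. Our method maintains this configuration by keeping its steps conjugate, except for one large product at lag $n-m$. Null vectors have been treated as a breakdown of conjugate gradients [12], and isotropic flags are known to produce nilpotent self-adjoint operators [13]. The latter fact is an exact algebraic counterpart of the effect used here.

Section 2 constructs the directions and Section 3 states the algorithm. Sections 4 and 5 prove its global and superlinear convergence. Section 6 bounds the order of all methods, and Section 7 gives a numerical example.

## 2 Nearly null directions for a new secant method

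Sections 2 to 5 use the following hypothesis.

**Assumption 1** (A) $F$ is continuously differentiable on $R^n$ and $F'(x)$ is symmetric.

(B) There is $c>0$ with $\|F(x)-F(y)\|\ge c\|x-y\|$ for all $x,y$.

Then $F$ is a bijection of $R^n$ and $\|F'(x)^{-1}\|\le1/c$. Write $J=F'(x^*)$ and $\langle y,y'\rangle=y^TJy'$, and let $p$ refer to $J$.

Choose an integer $m$ with $1\le m\le\min\{p,n/3\}$, and put $N=n-m$. For $t>1$ put

$$h=\nu t^{-N}(1-t^{-m}),\qquad \mu=h(1-t^{-m}).$$

We require

$$t-1\ge10\,th,\qquad(\nu-3h)\,t^{-N}\ge t-1+13\,t\mu . \tag{2.1}$$

For a parameter $\rho>0$ and integers $j$, define

$$R_j=e^{-\rho t^j},\quad P_j=e^{h\rho t^j},\quad M_j=e^{\mu\rho t^j},\quad \omega_j=R_j^\nu P_j^2,\quad\zeta_j=1/M_{j-n}.$$

Then $P_j=M_jP_{j-m}$. By (2.1), the sequences $\omega_j$, $P_j\omega_j$ and $R_jP_j$ decrease.

In Sections 2 and 5, all estimates are for $j\ge0$ and sufficiently large $\rho$. Constants in $O(\cdot)$ may depend on $F,n,m,t,\nu$, but not on $j$ or $\rho$. The symbol $o(1)$ refers to $\rho\to\infty$, uniformly in $j$. In particular $\sum_{j\ge0}\sqrt{\zeta_j}=o(1)$.

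Let $\sigma_i=\pm1$ be a sequence with period $N-m$. The target products of the steps are

$$g_{ii}=\sigma_i,\qquad g_{i-N,i}=g_{i,i-N}=M_i,\qquad g_{il}=0\ \text{ otherwise}.$$

A list $s_{j-n},\dots,s_{j-1}$ is *admissible* if

$$|\langle s_i,s_l\rangle-g_{il}|\le M_l^{-2}\quad(i\le l),\qquad\|s_i\|\le KP_i . \tag{2.2}$$

The constant $K$ depends only on $J$ and is fixed in Section 5.

Call the $m$ indices $j-n\le i<j-N$ *old*. Define

$$e_i=s_{i+N}-\frac{\sigma_{i+N}}{M_{i+N}}\,s_i,\qquad\sigma_i'=-\sigma_{i+N}\qquad(i\text{ old}), \tag{2.3}$$

and put $e_i=s_i$, $\sigma'_i=\sigma_i$ for the other indices of the list.

**Lemma 2.1** Let the list be admissible, and let $B$ be symmetric with

$$|s_i^T(B-J)s_l|\le\theta\le M_j^{-2}\quad\text{for all }i,l. \tag{2.4}$$

(1) The matrix $(s_i^TBs_l)$ has norm $O(M_j)$, and its inverse has norm $O(1)$.

(2) Let $f_i$ be the dual basis, defined by $f_i^TBe_i=1$ and $f_i^TBe_l=0$ for $l\ne i$. Each $f_i$ is a combination of the $s_l$ with coefficients $O(1)$, and

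$$(f_i^TBf_l)=\mathrm{diag}(\sigma_i')+O(\zeta_j),\qquad\|f_i-\sigma_i'e_i\|=O(\zeta_jP_{j-m}). \tag{2.5}$$

**Proof** Put $\Gamma=(e_i^TBe_l)$ and $\Sigma=\mathrm{diag}(\sigma'_i)$. Write $\bar\imath=i+N$ for old $i$, and $\bar\imath=i$ otherwise.

If $s_i^TBs_l$ were exactly $g_{il}$, then $\Gamma$ would equal $\Sigma$, apart from a term $\sigma_iM_{\bar\imath}^{-2}$ in each old diagonal entry. The actual products differ from $g_{il}$ by at most $2M_{\max(i,l)}^{-2}$. In row $i$ of $\Gamma$, a deviation involving $s_{\bar\imath}$ is therefore $O(M_{\bar\imath}^{-2})$. For old $i$, a deviation involving $s_i$ is $O(\zeta_j)$ and carries the factor $1/M_{\bar\imath}$. So row $i$ of $\Gamma-\Sigma$ is $O(\zeta_j/M_{\bar\imath})$.

It follows that $\Gamma^{-1}=O(1)$. The identity $\Gamma^{-1}-\Sigma=-\Sigma(\Gamma-\Sigma)\Gamma^{-1}$ gives the same row bounds for $\Gamma^{-1}-\Sigma$. We have

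$$f_i=\sum_l(\Gamma^{-1})_{li}\,e_l,\qquad (f_i^TBf_l)=\Gamma^{-1},\qquad\|e_l\|=O(P_{\bar l})=O(M_{\bar l}P_{j-m}).$$

These relations prove (2).

The matrix $T$ that expresses the $e_i$ through the $s_l$ is $O(1)$, and the inverse in (1) equals $T\Gamma^{-1}T^T$. The norm bound in (1) follows from (2.2) and (2.4). ∎

The next lemma extends a list by one vector.

**Lemma 2.2** Under the hypotheses of Lemma 2.1, consider

$$v=M_j(f_{j-N}+\beta f_{j-n}),\qquad v^TBv=\sigma_j . \tag{2.6}$$

This quadratic equation for $\beta$ has two real roots. Take the root nearest to $-\sigma_{j-m}$. Then $v$ is a combination of the $s_i$ with coefficients $O(M_j)$, and

$$\langle v,s_i\rangle=g_{ij}+O(M_j\theta)\quad(j-n<i<j),\qquad\langle v,v\rangle=\sigma_j+O(M_j^2\theta), \tag{2.7}$$

$$\|v-M_js_{j-m}\|=O(\zeta_jP_j). \tag{2.8}$$

**Proof** Periodicity gives $\sigma'_{j-N}=\sigma_{j-m}=-\sigma'_{j-n}$. By (2.5), the equation is $1-\beta^2=0$ up to changes $O(\zeta_j)$ in its coefficients. Hence $\beta=\sigma'_{j-n}+O(\zeta_j)$, which gives the bound on the coefficients of $v$.

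By duality, $v^TBs_i=g_{ij}$ when $i$ is not old. For old $i>j-n$, the vector $v$ is $B$-orthogonal to $e_i$ and $s_{i+N}$, and hence to $s_i$. Now (2.4) gives (2.7).

By (2.3) and (2.5), $\beta f_{j-n}=s_{j-m}+O(\zeta_jP_{j-m})$. Since $N\ge2m$, we have $P_{j-N}\le P_{j-m}/M_{j-m}$, so $f_{j-N}=O(\zeta_jP_{j-m})$. Multiplying by $M_j$ gives (2.8). ∎

The directions produced in this way will have length about $P_j$, while $\langle v,v\rangle\approx\pm1$. In this sense they are nearly null.

## 3 The statement of the algorithm

For $F(x)\ne0$, let $A(x,\lambda)$ be the symmetric part of the forward difference Jacobian at $x$ with increment $\lambda\|F(x)\|$. The first procedure is a safeguard. As in [2], one parameter controls both the increment and the steplength.

**Procedure 1** Find the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which $A(x,\lambda)$ is nonsingular and the point $x^+=x-\lambda A(x,\lambda)^{-1}F(x)$ satisfies $\|F(x^+)\|\le(1-\lambda/2)\|F(x)\|$. Return $x^+$.

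The second procedure builds an initial list from a symmetric matrix $B$, without evaluating $F$.

**Procedure 2** Scale an orthogonal eigenbasis of $B$ so that $\phi^TB\phi=\pm1$ for each member $\phi$. For each $-m\le i<0$, take a new pair $\phi^+,\phi^-$ of opposite signs and put

$$a_i=(\phi^++\phi^-)/\sqrt2,\qquad a_i'=(\phi^+-\phi^-)/\sqrt2 .$$

Label the remaining eigenvectors $u_i$, $-N\le i<-m$. Put $\sigma_i=u_i^TBu_i$ and extend these signs with period $N-m$. Put $s_i=u_i$ for $-N\le i<-2m$. For $-m\le i<0$ put

$$s_{i-N}=\sigma_{i-m}u_{i-m}+\frac{a_i'}{P_{i-m}},\qquad s_{i-m}=P_{i-m}a_i-u_{i-m},$$

$$s_i=P_ia_i+\frac{\sigma_i}{2P_i}a_i'-\frac{\sigma_i\sigma_{i-m}}{2M_i}s_{i-m}.$$

Here $a_i^TBa_i=a_i'^TBa_i'=0$ and $a_i^TBa_i'=1$. Direct multiplication shows that $s_i^TBs_l=g_{il}$ for $-n\le i,l<0$, with the exception

$$s_i^TBs_i=\sigma_i-\frac{\sigma_{i-m}}{4M_i^2}\qquad(-m\le i<0). \tag{3.1}$$

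The matrix of the method is a weighted symmetric multisecant fit, of the type studied in [14, 15]:

$$B_j=\arg\min_{B=B^T}\ \sum_{i=j-n}^{j-1}\omega_i^{-2}\|Bs_i-\delta_i\|^2 . \tag{3.2}$$

**Algorithm 1**

Step 0 Given $\nu$, choose $x\in R^n$, and choose $m,t$ as in Section 2.

Step 1 Replace $x$ by the output of Procedure 1. Repeat this while $\|F(x)\|\ge1$.

Step 2 Put $x_{-1}=x$ and $B_{-1}=A(x,1)$. Define $\rho$ by $R_{-1}=\|F(x)\|$. Obtain $s_{-n},\dots,s_{-1}$ from Procedure 2 with $B=B_{-1}$, and put $\delta_i=B_{-1}s_i$ for these indices. Compute $v_0$ from this list and $B_{-1}$ by (2.6). Put
$$x_0=x_{-1}-B_{-1}^{-1}F(x_{-1})+R_0v_0,\qquad j=0 .$$

Step 3 Evaluate $F(x_j)$. Go to Step 1 unless
$$\|F(x_j)\|\le(R_j/R_{j-1})^{1/2}\|F(x_{j-1})\| . \tag{3.3}$$
Accept $x:=x_j$. If $j\ge1$, put
$$s_{j-1}=\frac{x_{j-1}-x_j}{R_{j-1}},\qquad\delta_{j-1}=\frac{F(x_{j-1})-F(x_j)}{R_{j-1}}.$$

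Step 4 Compute $B_j$ by (3.2), and put $\tilde s_j=B_j^{-1}F(x_j)/R_j$. Compute $v_{j+1}$ by (2.6), at index $j+1$, from $B_j$ and the list $s_{j+1-n},\dots,s_{j-1},\tilde s_j$. Put
$$x_{j+1}=x_j-B_j^{-1}F(x_j)+R_{j+1}v_{j+1}.$$
Increase $j$ by one and go to Step 3.

The algorithm stops whenever $F(x)=0$. If an operation in Step 2 or Step 4 is undefined, it returns to Step 1. A *run* begins at Step 2 and ends at the next return to Step 1. Each pass through Steps 3 and 4 costs one evaluation.

## 4 Global convergence analysis

**Theorem 4.1** Under Assumption 1, Algorithm 1 is well defined and $\|F\|$ decreases strictly along the accepted points. These points reach $x^*$ or converge to it.

**Proof** The level set $\Omega$ of $\|F\|$ at the starting point is compact, and $F'$ is uniformly continuous on bounded sets. So $A(x,\lambda)-F'(x)\to0$ as $\lambda\to0$, uniformly on $\Omega\setminus\{x^*\}$. With the same uniformity,

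$$\|F(x^+)-(1-\lambda)F(x)\|=o(\lambda)\|F(x)\| .$$

Hence Procedure 1 accepts some $\lambda\ge\lambda_0$, where $\lambda_0>0$ does not depend on $x\in\Omega$. Test (3.3) also forces a strict decrease.

If Procedure 1 is called infinitely often, the residual tends to zero, since each call multiplies it by at most $1-\lambda_0/2$. Otherwise the algorithm stops, or some run never ends. In that run (3.3) gives

$$\|F(x_j)\|\le R_j^{1/2}\to0 . \tag{4.1}$$

The claim now follows from Assumption 1(B). ∎

## 5 Superlinear convergence analysis

The rate of convergence depends on one further hypothesis.

**Assumption 2** There is $L$ such that $\|F'(x)-J\|\le L\|x-x^*\|^\nu$ near $x^*$.

It implies that, near $x^*$,

$$\|F(x)-J(x-x^*)\|\le L\|x-x^*\|^{1+\nu}. \tag{5.1}$$

When a run starts near $x^*$, we have $\|B_{-1}-J\|=O(R_{-1}^\nu)$. The vectors $a_{-m},\dots,a_{-1}$ are then mutually orthogonal, with lengths bounded above and away from zero. Extend them with period $m$.

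The next lemma is the source of the gain. In the basis of the steps, the error of $B_j$ is governed by the pair of age $n-m$, although pairs of age up to $n$ are needed to determine $B_j$.

**Lemma 5.1** Let $s_{j-n},\dots,s_{j-1}$ be admissible, with $\|\delta_i-Js_i\|=O(\omega_i)$. Suppose that $s_i/P_i=a_i+o(1)$ for $j-m\le i<j$. Then, for all $i,l$ in the list,

$$|s_i^T(B_j-J)s_l|=O(M_j^2P_{j-N}\,\omega_{j-N}). \tag{5.2}$$

**Proof** Put $D=B_j-J$. Comparing $B_j$ with $J$ in (3.2) gives $\|Ds_i\|=O(\omega_i)$. If $i\le l$ and $l$ is not old, then

$$|s_l^TDs_i|=|s_i^TDs_l|=O(P_l\omega_l)=O(P_{j-N}\,\omega_{j-N}). \tag{5.3}$$

It remains to treat two old indices. Let $f_l$ be the dual basis of Lemma 2.1 for $B=J$. For old $l$, (2.3) and (2.5) give $f_l/P_{l+N}=\pm a_{l+N}+o(1)$, so these $m$ vectors are uniformly independent.

Fix an old index $i$. There is then a vector $y$ with $\|y\|=O(1/P_{j-m})$, $\langle y,f_i\rangle=1$, and $\langle y,f_l\rangle=0$ for the other old $l$. Its expansion in the basis $e_l$ is

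$$y=e_i+\sum_{l\text{ not old}}\langle y,f_l\rangle s_l,\qquad\langle y,f_l\rangle=O(P_j/P_{j-m})=O(M_j).$$

Solving (2.3) for $s_i$, we obtain

$$s_i=w+\sum_{l\text{ not old}}c_ls_l,\qquad\|w\|=O(M_j^2/P_j),\qquad c_l=O(M_j^2).$$

Together with (5.3), this gives, for every old $l$,

$$|s_i^TDs_l|=O(M_j^2)\,(\omega_{j-n}/P_j+P_{j-N}\,\omega_{j-N}).$$

The first term in the bracket is at most the second, because

$$(\nu-2h)t^{-n}+h=\nu t^{-N}-2ht^{-n}\ge(\nu-3h)t^{-N}.\qquad∎$$

**Lemma 5.2** Under Assumptions 1 and 2, a run that starts with a sufficiently small nonzero residual never ends.

**Proof** Let $|y|_j$ be the Euclidean norm of the coefficients of $y$ in the basis $s_{j-n},\dots,s_{j-1}$. For an admissible list, Lemma 2.1 gives

$$|\langle y,y'\rangle|=O(M_j)|y|_j|y'|_j,\qquad|y|_j=O\big(\max_i|\langle y,s_i\rangle|\big),\qquad\|y\|=O(P_j)|y|_j . \tag{5.4}$$

In Procedure 2 the ratios $\|s_i\|/P_i$ have a bound that depends only on $J$. Let $K$ be this bound plus one. Put $z_j=(x_j-x^*)/R_j$. We prove by induction that $x_j$ is accepted and that the following hold.

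(a) The list $s_{j-n},\dots,s_{j-1}$ is admissible, and $\|\delta_i-Js_i\|=O(\omega_i)$ for its members. Also $\|s_i/P_i-s_{i-m}/P_{i-m}\|\le\sqrt{\zeta_i}$ for $0\le i<j$.

(b) We have $|z_j|_j\le M_j^2$ and $\|z_j-M_js_{j-m}\|\le\frac12\sqrt{\zeta_j}\,P_j$. The numbers $\langle z_j,z_j\rangle-\sigma_j$ and $\langle z_j,s_i\rangle-g_{ij}$, for $j-n<i<j$, have modulus at most $M_j^{-3}$.

By Procedure 2 and $\sum\sqrt{\zeta_i}=o(1)$, these statements imply

$$s_i/P_i=a_i+o(1)\quad(-m\le i<j),\qquad z_j/P_j=a_j+o(1),\qquad\|z_j\|\le KP_j . \tag{5.5}$$

*The case $j=0$.* Condition (2.1) gives $R_{-1}^\nu P_{-1}^3\le(R_0/R_{-1})M_0^{-13}$. Hence $s_i^T(B_{-1}-J)s_l=O(M_0^{-13})$, and (a) follows from (3.1) and $\|B_{-1}-J\|=O(R_{-1}^\nu)$.

The point $x_{-1}-B_{-1}^{-1}F(x_{-1})$ is within $O(R_{-1}^{1+\nu})$ of $x^*$. So (5.4) gives $|z_0-v_0|_0=O(M_0^{-13})$, and Lemma 2.2 gives (b). Finally,

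$$\|F(x_0)\|/R_{-1}=O(R_0P_0/R_{-1})=O\big((R_0/R_{-1})^{9/10}\big)$$

by (2.1), so $x_0$ is accepted.

*The Newton correction.* Assume the claims for $j$. Write $M=M_{j+1}$, $r=R_{j+1}/R_j$ and $v=v_{j+1}$. Condition (2.1) gives

$$r\le M^{-10},\qquad P_{j-N}\,\omega_{j-N}\le rM^{-13}.$$

By Lemma 5.1, $s_i^T(B_j-J)s_l=O(rM^{-11})$. Thus Lemma 2.1 applies to $B_j$, and $B_j$ is nonsingular. Multiply the identity

$$B_j(\tilde s_j-z_j)=\big(F(x_j)/R_j-Jz_j\big)-(B_j-J)z_j$$

by $s_i^T$. By (5.1), the first term contributes $O(P_j\omega_j)=O(rM^{-13})$. The second contributes $O(rM^{-9})$. Therefore

$$|\tilde s_j-z_j|_j=O(rM^{-9}). \tag{5.6}$$

*The new list.* Let $y$ be any vector with $|y-z_j|_j=O(M^{-7})$. By (5.4), replacing $z_j$ by $y$ changes the products in (b) by $O(M^{-4})$. Moreover $\|y-M_js_{j-m}\|\le\sqrt{\zeta_j}P_j$, and so $\|y\|\le KP_j$. Thus $s_{j+1-n},\dots,s_{j-1},y$ is admissible.

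Take $y=\tilde s_j$ first. Since $|\tilde s_j|_j=O(M^2)$, condition (2.4) holds for this list and $B_j$ with $\theta=O(M^{-17})$. So Lemma 2.2 applies to $v$, and it gives $|v|_j=O(M^3)$ and $\|v\|=O(P_{j+1})$. By Step 4,

$$s_j=\tilde s_j-rv,\qquad z_{j+1}=v+(z_j-\tilde s_j)/r .$$

Consequently

$$|s_j-z_j|_j=O(M^{-7}),\qquad|z_{j+1}-v|_j=O(M^{-9}). \tag{5.7}$$

We may therefore take $y=s_j$ as well. This proves (a) for $j+1$, apart from the bound on $\delta_j$.

*Statement (b) for $j+1$.* Substitute $\tilde s_j=s_j+rv$ into the expansion of $v$, whose coefficients are $O(M)$. Since $rM=o(1)$, we get $|v|_{j+1}=O(M)$. By (5.4) and $|s_j|_j=O(M^2)$, every $y$ satisfies $|y|_{j+1}=O(M^3)|y|_j$. Hence $|z_{j+1}|_{j+1}=O(M)\le M^2$.

By (5.4) and (5.7), replacing $v$ by $z_{j+1}$ changes the products in (2.7) by $O(M^{-5})$. Also $\langle v,s_j\rangle-\langle v,\tilde s_j\rangle=-r\langle v,v\rangle=O(M^{-10})$. So all the errors required in (b) are at most $M^{-3}$.

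Next, (2.8) and (5.7) give $\|z_{j+1}-Ms_{j+1-m}\|=O(\zeta_{j+1}P_{j+1})$. When $m=1$, this uses $M\|\tilde s_j-s_j\|=O(M^{-9}P_{j+1})$. This proves (b).

*Acceptance and the new pair.* By (5.5), $\|F(x_i)\|$ lies between positive multiples of $R_iP_i$ for $i=j,j+1$. The ratio of the two residuals is $O(r^{1-h})$, which is at most $r^{1/2}$ because $h\le1/10$. So $x_{j+1}$ is accepted. Finally, (5.1) gives

$$\|\delta_j-Js_j\|\le2L(KR_jP_j)^{1+\nu}/R_j\le2LK^2\omega_j ,$$

with a constant independent of $j$. ∎

**Theorem 5.1** Let Assumptions 1 and 2 hold, let $1\le m\le\min\{p,n/3\}$, and let $t$ satisfy (2.1). From any starting point, Algorithm 1 either reaches $x^*$ or converges to it Q-superlinearly, with order at least $t$ per evaluation.

If $m\le\nu n/(152\ln n)$, then (2.1) holds for

$$t=\tau_d,\qquad d=n-m+\frac{152\,m^2\ln n}{\nu n}. \tag{5.8}$$

**Proof** Suppose that the algorithm does not stop. By Theorem 4.1 and Lemma 5.2, some run never ends, and finitely many evaluations precede it. Then (3.3) gives Q-superlinear convergence, and (4.1) gives the order.

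For the second claim put $C=152/\nu$, $\xi=d-N$, $y=\ln t$ and $u=1-t^{-m}$. Then $0<\xi\le m$ and $u\le my$. Since $t-1=\nu t^{-N-\xi}$, the conditions (2.1) become

$$t^{-\xi}\ge10tu,\qquad1-t^{-\xi}\ge3ut^{-N}+13tu^2 .$$

We have $y<2\ln n/n$, since otherwise $t^d(t-1)\ge2\ln n>\nu$. Hence $\xi y\le my\le2/C$. It follows that $t\le2$, $t^\xi\le2$ and $t^{-N}=t^\xi(t-1)/\nu\le4y/\nu$.

The first condition holds because $10tu\le40/C<1/2$. The second holds because

$$1-t^{-\xi}\ge\frac{\xi y}2\ge\frac{Cm^2y^2}4=\frac{38m^2y^2}{\nu}\ge\frac{12my^2}\nu+26m^2y^2 .\qquad∎$$

## 6 Optimality analysis

We now construct, for a given method, a map on which it is slow. The map is modified while the method runs, without changing any value already returned. This is the resisting oracle technique of [9, 16].

Assume without loss of generality that $\varepsilon$ is small. Fix a smooth function $\chi$ with $\chi=1$ for $\|x\|\le\frac12$ and $\chi=0$ for $\|x\|\ge1$. In the two constructions, constants may depend on $n,\nu,J_0,\varepsilon$.

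**Lemma 6.1** Let $\psi$ be smooth, vanish for $\|x-c\|\ge2$, and satisfy $\|D^3\psi(x)\|\le\kappa\|x-c\|^{\nu-1}$. Then $\nabla\psi$, $\nabla^2\psi$ and the $\nu$-Hölder constant of $\nabla^2\psi$ are $O(\kappa)$.

**Proof** The integral of $\|x-c\|^{\nu-1}$ along a segment of length $l$ is at most $2l^\nu/\nu$. This bounds the Hölder constant. The other bounds follow from the bounded support. ∎

**Theorem 6.1** Let $q=n-p-1\ge1$. For every method and every $\varepsilon>0$, there is $F\in\mathcal F(J_0,\varepsilon)$ with $\|x_k-x^*\|\ge\exp(-O(\tau_q^k))$ for all $k$.

**Proof** Suppose that $J_0$ has $q+1$ positive eigenvalues, and let $V$ be the span of their eigenvectors. The case of the opposite sign follows by changing $F$ to $-F$. There is $c_0>0$ such that $e^T\tilde J^{-1}e\ge c_0$ for unit vectors $e\in V$ and $\|\tilde J-J_0\|\le\varepsilon$.

For a small $\gamma>0$ put

$$r_i=\gamma^{q+1+i}\quad(-q\le i\le0),\qquad r_{k+1}=\gamma2^{-k}r_kr_{k-q}^\nu\quad(k\ge0).$$

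By (1.2), the running maximum of $-\tau_q^{-k}\ln r_k$ has summable increments. So $-\ln r_k=O(\tau_q^k)$.

Let $H_k$ be the affine hull of the last $q$ of the points $x_1,\dots,x_k$, or of all of them if $k<q$. Starting from $F_0(x)=J_0x$ and $z_0=0$, we construct maps $F_k$ with roots $z_k$ such that

$$\mathrm{dist}(z_k,H_k)\ge r_k,\qquad\|z_k-z_{k-1}\|=O(r_k), \tag{6.1}$$

with a constant independent of $\gamma$. The value returned at $x_k$ is $F_k(x_k)$. For small $\gamma$, (6.1) gives $\|x_i-z_k\|\ge r_i/2$ for $i\le k$.

Suppose that the method now asks for $x_{k+1}$. Since $\dim V=q+1$, there is a unit vector $e\in V$ such that $e^Tx$ is constant on $H_k\cup\{x_{k+1}\}$. Put $\varrho=r_{k-q}/2$. If $\mathrm{dist}(z_k,H_k)<\varrho$, let $y$ be the point of $H_k$ nearest to $z_k$. Otherwise let $y$ be any point at distance $\varrho$ from $z_k$. Write $z_k-y=dw$ with $\|w\|=1$, so that $r_k\le d\le\varrho$. Define

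$$E=ew^T+we^T-(e^Tw)ww^T,\qquad\psi(x)=\tfrac12(x-y)^TE(x-y)\,\chi\Big(\frac{x-z_k}\varrho\Big),$$

and put $F_{k+1}=F_k+\lambda\nabla\psi$ with $|\lambda|=r_{k+1}/(c_0d)$.

An earlier point $x_i$ within distance less than $\varrho$ of $z_k$ belongs to $H_k$, and then $E(x_i-y)=0$. So no returned value changes. Lemma 6.1 applies to $\lambda\psi$ with $\kappa=O(|\lambda|\varrho^{-\nu})=O(\gamma2^{-k})$. Thus all $F_k$ and their limit $F$ belong to $\mathcal F(J_0,\varepsilon)$.

By (6.1), all cutoffs used so far equal $1$ on $\|x-z_k\|\le\varrho/2$. Since $Ew=e$, on this ball

$$F_{k+1}(x)=\tilde J(x-z_k)+\lambda de,\qquad\|\tilde J-J_0\|\le\varepsilon .$$

Hence $z_{k+1}=z_k-\lambda d\tilde J^{-1}e$. For a suitable sign of $\lambda$, we have $|e^T(z_{k+1}-x_{k+1})|\ge r_{k+1}$. This proves (6.1) for $k+1$. In the limit, $\|x_k-x^*\|\ge r_k/2$. ∎

For large $p$ there is no definite subspace big enough for this argument to be sharp. We shall instead keep certain Gram determinants away from zero, with the help of the following elementary fact.

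**Lemma 6.2** Given $a$ polynomials of degree at most $d$, there is $\lambda\in[0,1]$ at which each has modulus at least $c(a,d)>0$ times that of its largest coefficient.

**Proof** Discard zero polynomials. Choose $\lambda$ at distance at least $1/(2ad+2)$ from all complex roots $\xi$ of the others. Then $|\lambda-\xi|\ge c'(1+|\xi|)$, where $c'>0$ depends only on $a,d$. Every coefficient is bounded by the modulus of the leading one times $\prod(1+|\xi|)$. ∎

**Theorem 6.2** Let $b\ge2$ and $w\ge1$ be integers with $8^w\ge b$ and $(w+2)b\le n$. For every $J_0$, every method and every $\varepsilon>0$, there is $F\in\mathcal F(J_0,\varepsilon)$ with $\|x_k-x^*\|\ge\exp(-O(8^{k/(b-1)}))$ for all $k$.

**Proof** Put $\rho_e=8^e\rho$ and $r_e=\exp(-\rho_e)$. The number $\rho$ is chosen large at the end, and the constants below do not depend on it. Write $z$ for the root of the current map and $\tilde J$ for its Jacobian there.

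*Epochs.* Epoch $e\ge0$ has $b$ *nodes*. The first is its center $c_e$, the root at the start of the epoch. The others are the next $b-1$ points of the method. For $e<0$ the only node is $c_e=0$. Put $\chi_e(x)=\chi((x-c_e)/r_e)$. We shall ensure the following for $e\ge0$:

(I) All earlier nodes are at distance at least $2r_e$ from $c_e$, and $\|z-c_e\|\le r_e/4$ throughout epoch $e$.

Each ball $\|x-c_{e+1}\|\le r_{e+1}$ then lies in the region where $\chi_e=1$.

*Spaces of functions.* We create space $i$ just after $c_i$ has been processed, or at the outset if $-w\le i<0$. For $1\le k\le n$ put $l(k)=\lfloor(k-1)/b\rfloor$. Choose orthonormal vectors $\pi_n,\dots,\pi_1$, in this order, with $\pi_k$ orthogonal to $x-c_i$ for all nodes $x$ of epochs $i-l(k),\dots,i-1$. Each choice involves at most $n-1$ linear constraints. For $\theta\in R^n$ put

$$\ell_\theta(x)=\sum_k\theta_k\,r_{i-l(k)}^\nu\,\pi_k^T(x-c_i)\,\chi_{i-l(k)}(x).$$

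By (I), these functions vanish at all nodes up to $c_i$. Where $\chi_i=1$, they are affine with gradient $A_i\theta$, and

$$\|A_i\|\le1,\qquad-\ln|\det A_i|\le\tfrac87b\rho_i .$$

We keep a subspace $\Theta_i$, initially $R^n$. At each later node $x$ we replace it by a subspace of codimension one on which $\ell_\theta(x)=0$. In epoch $e$, the *active* spaces are the existing ones with $i\ge e-w$. Each has $\dim\Theta_i\ge n-(w+1)b\ge b$.

Let $D_i$ be the determinant of the form $A_i^T\tilde J^{-1}A_i$ on $\Theta_i$, in an orthonormal basis. At creation, $-\ln|D_i|\le\frac{16}7b\rho_i+O(1)$.

We also keep a *witness* $\ell$. It is a function $\ell_\theta$ with $\|\theta\|=1$, from one of the spaces, that vanishes at all processed nodes. At the start of epoch $e$ it will satisfy

$$|\ell(z)|\ge\exp(-6\rho_{e-1})=r_e^{3/4}. \tag{6.2}$$

Since $\ell$ has Lipschitz constant $O(1)$, this gives the first part of (I). To begin, take the first basis function of space $-1$ as witness, and take the map $J_0(x-z)$ with $z=r_{-1}\pi_1/4$.

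*Moves.* A move adds $\lambda\nabla(\ell_1\ell_2)$ to the map. Here $\ell_1,\ell_2$ are functions of the above type, with unit coefficient vectors, that vanish at all processed nodes. So no returned value changes. We require $0\le\lambda\le\alpha$, where $\alpha=\gamma2^{-e}r_e$ while the center is processed and $\alpha=\gamma2^{-e}$ otherwise. There will be at most $b(w+2)$ moves per epoch.

Let $c$ be the last processed center. A term containing $\chi_i$ is supported in $\|x-c\|\le2r_i$. Hence each factor satisfies

$$\ell_\theta=O(\|x-c\|),\qquad D\ell_\theta=O(1),\qquad D^k\ell_\theta=O(\|x-c\|^{1+\nu-k})\quad(k=2,3).$$

Lemma 6.1 applies to $\ell_1\ell_2$ with $\kappa=O(1)$. For small $\gamma$, all the maps and their limit therefore lie in $\mathcal F(J_0,\varepsilon)$.

Each move shifts the root by $O(\gamma r_e)$. At the center this follows from the size of $\alpha$. Afterwards it follows because both factors vanish at $c_e$. This gives the second part of (I).

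The map is affine where $\chi_e=1$. After a move its Jacobian there is $\tilde J_\lambda=\tilde J+\lambda\nabla^2(\ell_1\ell_2)$, and its root is $z-\lambda\tilde J_\lambda^{-1}\nabla(\ell_1\ell_2)(z)$. So each determinant of the above kind, and each value $\ell_\theta(z)$, is a function $f(\lambda)$ equal to a polynomial of bounded degree divided by $(\det\tilde J_\lambda)^n$. This denominator is bounded above and away from zero, and its derivative is bounded. By Lemma 6.2, rescaled to $[0,\alpha]$, we can choose $\lambda$ so that

$$|f(\lambda)|\ge c_1\max\{|f(0)|,\ \alpha|f'(0)|\} \tag{6.3}$$

holds simultaneously for the active determinants and the witness value. Here $c_1>0$ is a constant.

*Processing a node $x$.* First treat the active spaces in turn. Let $\Theta'\subset\Theta_i$ be the new subspace, and let $\theta\in\Theta_i$ be a unit normal to it. Make a move with $\ell_1=\ell_2=\ell_\theta$, applying (6.3) for this space to the determinant $f$ on $\Theta'$. Write the form on $\Theta'\oplus R\theta$ before the move as

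$$\begin{pmatrix}H&y\\y^T&\eta\end{pmatrix},\qquad\eta=O(1).$$

The derivative of $H$ at $\lambda=0$ is $-2yy^T$. Hence

$$D_i=\eta\det H-y^T\mathrm{adj}(H)\,y=\eta f(0)+\tfrac12f'(0).$$

By (6.3), the new $|D_i|$ is at least a constant times $\alpha$ times the old one. Every other move costs $D_i$ only a constant factor. Summing these losses, we have throughout epoch $e$

$$-\ln|D_{e-w}|\le\tfrac{16}7b\rho_{e-w}+\tfrac87\rho_e+O(e+1)\le X_e:=\tfrac{24}7\rho_e+O(e+1).$$

Since $\dim\Theta_{e-w}\ge b$, some unit vector of $\Theta_{e-w}$ gives a function $\hat\ell$ with

$$|\nabla\hat\ell^{\,T}\tilde J^{-1}\nabla\hat\ell|\ge\exp(-X_e/b).$$

This function vanishes at $x$ too. Make a move with the factors $\ell$ and $\hat\ell$, and apply (6.3) to $f=\hat\ell(z)$. We have

$$f'(0)=-\ell(z)\,\nabla\hat\ell^{\,T}\tilde J^{-1}\nabla\hat\ell-f(0)\,\nabla\hat\ell^{\,T}\tilde J^{-1}\nabla\ell .$$

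So the new $|\hat\ell(z)|$ is at least a constant times $\alpha\exp(-X_e/b)$ times the old $|\ell(z)|$. Make $\hat\ell$ the witness, and fix the value of the current map at $x$ as the answer there.

*Conclusion.* After the $b$ nodes of epoch $e$,

$$-\ln|\ell(z)|\le\tfrac34\rho_e+\rho_e+X_e+O(e+1)\le6\rho_e$$

for large $\rho$. This is (6.2) for $e+1$. The root of the limit map is within $r_{e+1}$ of $c_{e+1}$. By (I), $\|x_k-x^*\|\ge r_{e+1}$ whenever $k\le(b-1)(e+1)$. ∎

**Theorem 6.3** Fix $\nu\in(0,1]$. There are $n_\nu$ and $C_\nu$ such that, for $n\ge n_\nu$ and every nonsingular symmetric $J_0$,

$$\Delta\le\min\{p+1,\ C_\nu n/\ln n\},$$

and

$$\Delta\ge m-\frac{152\,m^2\ln n}{\nu n}\qquad\text{for all integers }1\le m\le\min\Big\{p,\frac{\nu n}{152\ln n}\Big\}.$$

Consequently, for $p\ge1$ and $n\to\infty$:

(1) $\Delta=\Theta(\min\{p,n/\ln n\})$, with constants depending only on $\nu$;

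(2) $p-o(1)\le\Delta\le p+1$ if $p=o(\sqrt{n/\ln n})$;

(3) $\Delta/p\to1$ if $p\to\infty$ and $p=o(n/\ln n)$.

**Proof** For small $\varepsilon$, every member of $\mathcal F(J_0,\varepsilon)$ satisfies Assumptions 1 and 2 and has the inertia of $J_0$. So Theorem 5.1 gives the lower bound. Theorem 6.1 gives $\Delta\le p+1$.

Let $b$ be the largest integer with $b(\log_8b+3)\le n$, and put $w=\lceil\log_8b\rceil$. Theorem 6.2 gives $\tau^*\le t:=8^{1/(b-1)}$. Since $t-1=O(1/b)$, we have $t=\tau_d$ with

$$d=(b-1)\log_8\frac\nu{t-1}\ge b\log_8b-O(b)\ge n-O(b).$$

Here the constants depend only on $\nu$, and $b=O(n/\ln n)$. This proves the upper bound.

For (1), take $m=\min\{p,\lfloor\nu n/(304\ln n)\rfloor\}$, which gives $\Delta\ge m/2$. For (2) and (3), take $m=p$. ∎

**Remarks** The upper bounds also cover methods that report approximations without evaluating $F$ there. It suffices to add an evaluation at the reported point for $k=1,4,9,\dots$, which changes the count by $o(k)$.

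At order $t$, a block of $n$ evaluations multiplies the number of correct digits by $t^n$. For the secant order this factor is asymptotic to $\nu n/\ln n$. Theorem 6.3 shows that an index $p\ge n/\ln n$ improves it by a constant factor greater than one, and that no inertia improves it by more than a constant factor. The best such constant remains open, and randomized methods are not covered.

## 7 A numerical example

Take $\nu=1$, $n=1000$, $p\ge4$, $m=4$ and $t=1.00527$. Then

$$t^{-996}\approx5.326\times10^{-3},\qquad h\approx1.108\times10^{-4},\qquad\mu\approx2.305\times10^{-6}.$$

The two conditions (2.1) read $0.00527\ge0.00112$ and $0.005324\ge0.005301$, so Theorem 5.1 applies. Table 1 compares the resulting orders.

**Table 1** Orders per evaluation for $n=1000$ and $\nu=1$

| Setting | Order |
|---|---|
| Classical secant order | $\tau_{1000}\approx1.005261$ |
| Any method, definite Jacobian | at most $\tau_{999}\approx1.005266$ |
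| Algorithm 1, $p\ge4$ | at least $1.005270$ |

These figures come from the theorems, and no computer experiments are reported. Algorithm 1 uses nearly dependent steps and needs growing precision. Its role is to establish which orders are attainable, and we make no claim about its performance in fixed precision.

## References

1 Li D, Fukushima M. A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations. SIAM J Numer Anal, 1999, 37: 152–172.

2 Gu G, Li D, Qi L, Zhou S. Descent directions of quasi-Newton methods for symmetric nonlinear equations. SIAM J Numer Anal, 2002, 40: 1763–1774.

3 Wei Z, Yuan G, Lian Z. An approximate Gauss-Newton based BFGS method for solving symmetric nonlinear equations. Guangxi Sciences, 2004, 11(2): 91–99, 105.

4 Ortega J M, Rheinboldt W C. Iterative Solution of Nonlinear Equations in Several Variables. New York: Academic Press, 1970.

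5 Jankowska J. Theory of multivariate secant methods. SIAM J Numer Anal, 1979, 16: 547–562.

6 Schuller G. On the order of convergence of certain quasi-Newton methods. Numer Math, 1974, 23: 181–192.

7 Griewank A, Schlenkrich S, Walther A. Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps. Optim Methods Softw, 2008, 23: 215–225.

8 Brent R P. Some efficient algorithms for solving systems of nonlinear equations. SIAM J Numer Anal, 1973, 10: 327–344.

9 Brent R P, Winograd S, Wolfe P. Optimal iterative processes for root-finding. Numer Math, 1973, 20: 327–341.

10 Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. Preprint, arXiv:2612.45875.

11 Su H, Zhang L, Zhao J. First-order optimization under uniform nondegeneracy: geometry, computation, and information. Preprint, arXiv:2609.06946.

12 Luenberger D G. Hyperbolic pairs in the method of conjugate gradients. SIAM J Appl Math, 1969, 17: 1263–1267.

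13 de Seguins Pazzis C. The structured Gerstenhaber problem (I). arXiv:1804.07938.

14 Higham N J. The symmetric Procrustes problem. BIT, 1988, 28: 133–143.

15 Scieur D, Liu L, Pumir T, Boumal N. Generalization of quasi-Newton methods: application to robust symmetric multisecant updates. arXiv:2011.03358.

16 Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983.
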